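# Element-Wise Normalized Gradient Flows Can Cycle on Strongly Convex-Strongly Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GenFlow scheme of Baranwal, Budhraja, Raj and Hota normalizes each partial derivative separately and minimizes continuously differentiable Polyak-Łojasiewicz functions in a fixed time. Its minimax version instead normalizes by the norm of the whole gradient. We ask whether the minimax guarantee survives element-wise normalization, and show that the answer depends on regularity. Fixed-time convergence holds if the gradient is Hölder continuous with exponent above $1/2$. However, there is a strongly convex-strongly concave function on $\mathbb R^9\times\mathbb R^9$, with Hölder continuous gradient, on which the element-wise flow has a periodic orbit. Such a function exists for every nonlinear, odd, continuous, strictly increasing normalization that is smooth away from zero. Among these element-wise schemes, therefore, only plain gradient descent-ascent converges on all continuously differentiable strongly convex-strongly concave problems. The example is built by convex integration.

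## I. Introduction

Consider the minimax problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m} g(x,y),$$
in which $g$ is continuously differentiable, strongly convex in $x$ and strongly concave in $y$. Write $w=(x,y)$ and $F=(\nabla_xg,-\nabla_yg)$. The flow $\dot w=-F(w)$ converges exponentially to the saddle point. Rescaling such flows by powers of a norm yields *fixed-time* convergence, meaning that the solution is reached within a time independent of the initial condition [2]–[5].

For minimization, Baranwal, Budhraja, Raj and Hota [1] proposed to rescale each coordinate separately, as Adam does. Their GenFlow scheme is $\dot x_i=-\phi(\nabla_if(x))$, where
$$\phi(s)=\operatorname{sgn}(s)\big(|s|^{\frac1{p-1}}+|s|^{\frac1{q-1}}\big),\qquad p>2,\quad 1<q<2. \tag{1}$$
Its fixed-time guarantee needs no regularity beyond $f\in C^1$. For minimax problems, however, Theorem 4 of [1] concerns the *coupled* flow
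$$\dot w=-\phi(|F(w)|)\,\frac{F(w)}{|F(w)|}, \tag{2}$$
and the authors state, without proof, that coupling through $|F|$ is essential. The direct analogue of GenFlow is the *element-wise* flow
$$\dot w_i=-\phi(F_i(w)),\qquad i=1,\dots,n+m, \tag{3}$$
in which neither player needs to know the other's gradient. This paper studies how far the guarantee for (2) extends to (3).

### A. Statement of Contributions

1. **Coupling is unnecessary above Hölder exponent 1/2.** The flow (3) is fixed-time stable if $\nabla g$ is locally $\nu$-Hölder with $\nu>1/2$. The flow (2) needs only continuity of $\nabla g$ (Theorem 1).

2. **Periodic orbits at a positive Hölder exponent.** There is an absolute constant $\nu_0>0$ such that (3) has a nonconstant periodic solution for some strongly convex-strongly concave $g$ with locally $\nu_0$-Hölder gradient (Theorem 2). This is our main result.

3. **Changing the normalization does not help.** The construction uses only that $\phi$ is nonlinear. No scheme of the form (3), with $\phi$ admissible as defined below, matches the guarantee of (2) (Corollary 1).

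4. **No uniform robustness on smooth problems.** Arbitrarily small gradient errors can sustain a cycle of fixed size on $C^\infty$ problems with a fixed modulus. This cannot happen for (2) (Corollary 2).

The closest positive result is due to Laude and Patrinos [6]. They prove subsequential convergence of the *implicit* discretization of flows such as (3) for maximal monotone operators, without smoothness, by an argument in the dual space. Theorem 1 also works in the dual space. Theorem 2 shows that the flow itself does not inherit their smoothness-free guarantee. Mourrat [7] constructed periodic orbits of descent-ascent under two-sided Polyak-Łojasiewicz conditions, which are weaker than strong convexity-concavity. Equation (3) is also a doubly nonlinear evolution equation. Such equations can have non-unique solutions (see [8]), but we know of no earlier periodic orbit for an unforced one with a continuous, strongly monotone operator.

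The strategy of adding ever faster and smaller oscillations is due to Nash [9]. De Lellis and Székelyhidi [10] used it to obtain continuous Euler flows that violate energy conservation. Here the oscillations must also preserve an inequality between *every pair* of points on the orbit. Our extension lemma adapts the proximal-average construction of Bauschke and Wang [11] and Krauss's representation of monotone operators by saddle functions [12].

### B. Technical Preliminaries

#### 1) Notation

The Euclidean norm is $|\cdot|$, and $B_\rho(u)$ is the closed ball of radius $\rho$ about $u$. Scalar functions act on vectors entrywise, and products of vectors are entrywise. We write $J$ for the rotation of $\mathbb R^2$ by $\pi/2$ and $e(\theta)=(\cos\theta,\sin\theta)$, so that $e'=Je$. A bar denotes the mean over $\theta\in\mathbb R/2\pi\mathbb Z$.

Let $\mathcal G_\mu$ be the class of $C^1$ functions that are $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Let $\mathcal G_\mu^\nu$ be the subclass with locally $\nu$-Hölder gradient. For $g\in\mathcal G_\mu$, the map $F$ has a unique zero $w^*$, and
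$$\langle F(w)-F(w'),w-w'\rangle\ge\mu|w-w'|^2. \tag{4}$$

#### 2) Background and Preliminary Results

**Definition 1 (Admissible normalization).** A function $\phi:\mathbb R\to\mathbb R$ is *admissible* if it is continuous, odd, strictly increasing, and $C^\infty$ on $(0,\infty)$. We set
$$\psi=\phi^{-1},\qquad \Phi(s)=\int_0^s\phi,\qquad \tau_\phi=\int_0^\infty\frac{ds}{\phi(s)}.$$

The function (1) is admissible, with $\tau_\phi\le\frac{p-1}{p-2}+\frac{q-1}{2-q}$. So are its version with a small constant in the denominators [1, Remark 3] and the Adam-like map $s/(|s|+\varepsilon)$.

The right-hand sides of (2) and (3) are continuous, with value zero at $w^*$. Hence $C^1$ solutions exist locally, though they need not be unique.

**Definition 2 (Fixed-time stability [2]).** The point $w^*$ is *fixed-time stable with settling time at most $T$* if it is Lyapunov stable and every solution satisfies $w(t)=w^*$ for $t\ge T$.

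**Lemma 1 (Moreau [13]).** *For proper, lower semicontinuous, convex functions $h_1,h_2$ on a Euclidean space, there is a function $h$ of the same kind with $\operatorname{prox}_h=\frac12(\operatorname{prox}_{h_1}+\operatorname{prox}_{h_2})$, where $\operatorname{prox}_h=(\mathrm{Id}+\partial h)^{-1}$.*

## II. Fixed-Time Convergence under Hölder Regularity

For smooth $g$, the function $W=\sum_i\Phi(F_i)$ satisfies $\dot W=-\dot w^\top DF\,\dot w\le-\mu|\dot w|^2$ along (3). We first show that this inequality survives with much less regularity.

**Theorem 1 (Fixed-Time Convergence).** *Let $\phi$ be admissible with $\tau_\phi<\infty$, and let $N=n+m$.*

*(a) If $g\in\mathcal G_\mu$, then $w^*$ is fixed-time stable for (2), with settling time at most $\tau_\phi/\mu$.*

*(b) If $g\in\mathcal G_\mu^\nu$ with $1/2<\nu\le1$, then $w^*$ is fixed-time stable for (3), with settling time at most $N\tau_\phi/\mu$.*

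*Proof.* (a) This is the classical contraction argument [14]. By (4), $|w-w^*|$ is nonincreasing. While $F\ne0$, the time change $d\sigma=\phi(|F|)\,dt/|F|$ gives $dw/d\sigma=-F(w)$. By (4) again, $e^{\mu\sigma}|w(\sigma+h)-w(\sigma)|$ is nonincreasing. Dividing by $h$ and letting $h\downarrow0$ shows that $e^{\mu\sigma}|F|$ is nonincreasing. In the original time, $\int_0^{|F|}ds/\phi(s)$ therefore decreases at rate at least $\mu$ until $F=0$.

(b) We claim that $\mathcal E(t)=W(t)+\mu\int_0^t|\dot w|^2$ is nonincreasing. Let $O_k$ be the relatively open set of times at which fewer than $k$ entries of $F$ vanish. We show by induction that $\mathcal E$ is nonincreasing on every interval in $O_k$. The case $k=0$ is vacuous, and $k=N+1$ is the claim. Since $\mathcal E$ is continuous, it suffices to show that its lower right Dini derivative is nonpositive at each $t\in O_{k+1}$.

Let $S$ be the set of entries of $F$ that vanish at time $t$. At nearby times the vanishing entries form a subset of $S$. If this subset is proper throughout some interval $(t,t+\varepsilon)$, that interval lies in $O_k$, and the induction hypothesis and continuity apply.

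Otherwise there is a sequence $h\downarrow0$ along which the increments over $[t,t+h]$ satisfy $\Delta F_i=0$ for all $i\in S$. For $i\notin S$, the function $\phi$ is Lipschitz near $F_i(w(t))$, and $\Delta F_i=O(h^\nu)$. Hence
$$\frac{\Delta w_i}{h}=-\phi(F_i)+O(h^\nu),\qquad \Delta\Phi(F_i)=\phi(F_i)\Delta F_i+O(h^{2\nu}).$$
Summing over $i$ and using (4),
$$\Delta W=-\frac{\langle\Delta w,\Delta F\rangle}{h}+O(h^{2\nu})\le-\mu h|\dot w(t)|^2+o(h).$$
This proves the claim.

Since $\mu|w-w^*|\le|F|$, solutions are global and $w^*$ is Lyapunov stable. Define $\varrho\ge0$ by $W=N\Phi(\varrho)$. Some entry satisfies $|F_i|\ge\varrho$, so $|\dot w|\ge\phi(\varrho)$. By the claim, $\int_0^\varrho ds/\phi(s)$ decreases at rate at least $\mu/N$ until $\varrho=0$. ∎

**Remark 1.** Part (a) is [1, Theorem 4] without the second derivatives used in its proof. We have not optimized the factor $N$ in part (b).

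## III. Periodic Orbits of Element-Wise Flows

**Theorem 2 (Periodic Orbits).** *There is an absolute constant $\nu_0>0$ with the following property. For every nonlinear admissible $\phi$, every $\mu>0$ and all $n,m\ge9$, there is $g\in\mathcal G_\mu^{\nu_0}$ for which (3) has a nonconstant periodic solution.*

The proof rests on four lemmas, proved in Appendices A–D. The first reduces the problem to the construction of a curve.

**Lemma 2 (Extension).** *Let $\Gamma\subset\mathbb R^d\times\mathbb R^d$ be nonempty and compact. Suppose that, for some $c>0$ and $k\ge2$,*
$$\langle z-z',f-f'\rangle\ge c\big(|z-z'|^2+|f-f'|^k\big)\quad\text{for all }(z,f),(z',f')\in\Gamma.$$
*Then there are $\mu>0$ and $g\in\mathcal G_\mu^{1/(k-1)}$ on $\mathbb R^d\times\mathbb R^d$ with $F(z,z)=(f,f)$ for all $(z,f)\in\Gamma$.*

We therefore seek a closed curve $z$ in $\mathbb R^9$, parametrized by a circle $\mathbb T$ with distance $|t-s|$, such that $\psi(\dot z)$ is Hölder continuous and
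$$\langle z(t)-z(s),\ \psi(\dot z(t))-\psi(\dot z(s))\rangle\le-\kappa|t-s|^2 \tag{5}$$
for some $\kappa>0$ and all $t,s$.

The mechanism is as follows. If the velocity oscillates quickly about $u$, the mean of $\psi(\dot z)$ differs from $\psi(u)$, because $\psi$ is nonlinear. This difference can replace the energy that a slow rotation loses to damping. Switching on the oscillation also costs energy, which is supplied by a faster and much smaller oscillation, and so on. Three groups of coordinates are reused cyclically.

Since $\phi$ is nonlinear, there is $s_*>0$ with $\phi'(s_*)>0$ and $\phi''(s_*)\ne0$. Near $\phi(s_*)$, the function $\psi$ is smooth, $\psi'>0$, and $\psi''$ has a constant sign $\varsigma\in\{\pm1\}$. Put $u_*=\phi(s_*)(1,\dots,1)\in\mathbb R^9$.

Split the nine coordinates into three *groups* of three, indexed by $j\in\mathbb Z/3\mathbb Z$. The first two coordinates of group $j$ form *pair* $j$. Let $\pi_j$ and $\Pi_j$ be the coordinate projections onto pair $j$ and group $j$. Let $S_j$ be the union of pair $j$ and group $j+1$. For $u$ near $u_*$, define
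$$v_1=(\pi_ju)^\perp,\qquad v_2=\pi_{j+1}u,\qquad v_3=\pi_ju,\qquad v_4=\Pi_{j+1}u,$$
where $\perp$ is rotation by $\pi/2$ within pair $j$. Let $\mathcal V_j(u)$ be their span. Let $\mathcal N_j(u)$ be the space of vectors supported on $S_j$ and orthogonal to $v_3$ and $v_4$.

The next lemma provides the oscillations. In it, $\Delta$ denotes the difference between the values at any two phases $\theta,\theta'$, with the other arguments fixed.

**Lemma 3 (Loops).** *There are constants $\rho,c,C_0>0$ and $a_{\max}\in(0,1]$, with $6\rho\le\phi(s_*)$ and $C_0a_{\max}\le\rho/2$, and smooth maps $Z_j(u,a,\theta)\in\mathcal V_j(u)$ on $B_{2\rho}(u_*)\times[-a_{\max},a_{\max}]\times\mathbb R/2\pi\mathbb Z$. They vanish at $a=0$ and satisfy $|\partial_\theta Z_j|\le C_0|a|$. With $\hat u=u+\partial_\theta Z_j$ and $P_j=\psi(\hat u)$, the following hold.*

*(i) $\Delta P_j\in\mathcal N_j(u)$ and $\langle\Delta Z_j,\Delta P_j\rangle=0$.*

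*(ii) $\bar P_j=\psi(u)+a^2r_j(u,a)$, where $r_j$ is smooth and supported on $S_j$, $\varsigma r_j\ge0$ entrywise, and $\pi_jr_j(u,0)\ne0$.*

*(iii) For $u\in B_\rho(u_*)$ there are smooth maps $Y_j(u,a,\theta)\in\mathcal V_j(u)$ and $A_j(u,\theta)>0$, periodic in $\theta$, such that*
$$Q_j=\psi'(\hat u)\,\partial_\theta Y_j+A_j^2\,r_{j+1}(\hat u,0)$$
*satisfies, for $a\ge0$,*
$$\langle u,\Delta Q_j\rangle=0,\qquad \langle\Delta Z_j,\Delta Q_j\rangle+\langle\Delta Y_j,\Delta P_j\rangle\le-c\,a\,|\Delta e|^2.$$

Part (i) says that a loop is neutral in (5). Part (iii) says that the mean effect of a loop of type $j+1$ can make a loop of type $j$ contribute strictly negatively.

**Definition 3 (Relaxed orbit).** Let $I$ be a closed arc covering less than half of $\mathbb T$. A *relaxed orbit of type $j$ and margin $\kappa$* is a pair $z\in C^1(\mathbb T,\mathbb R^9)$, $a:\mathbb T\to[0,a_{\max}]$ with the following properties.

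- Both functions are smooth on $I$, and $a$ is supported in the interior of $I$.
- The entries of $\dot z$ lie in the range of $\phi$, and $\dot z(I)\subset B_{2\rho}(u_*)$.
- Put $\mathcal P(t,\theta)=P_j(\dot z(t),a(t),\theta)$ on $I$ and $\mathcal P(t,\theta)=\psi(\dot z(t))$ elsewhere. Then, for all $t,s,\theta,\theta'$,
$$\langle z(t)-z(s),\ \mathcal P(t,\theta)-\mathcal P(s,\theta')\rangle\le-\kappa|t-s|^2. \tag{6}$$

For $a\equiv0$, inequality (6) is (5).

**Lemma 4 (Initial orbit).** *For every $\varepsilon>0$ there are $\mathbb T$, $I$ and a relaxed orbit of type $0$ with positive margin such that $|\dot z-u_*|\le\varepsilon$ and $a\le\varepsilon$ on $I$, and $\psi(\dot z)$ is Lipschitz off $I$.*

**Lemma 5 (Refinement).** *There is an absolute constant $L\ge2$ with the following property. Fix the data of Lemma 3, the circle $\mathbb T$, the arc $I$, a closed arc $I'$ in the interior of $I$, and the values of $z$ off $I$. Let $M$ be sufficiently large in terms of these data. Let $(z,a)$ be a relaxed orbit of type $j$ and margin $\kappa$ with*
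$$\operatorname{supp}a\subset I',\qquad \dot z(I)\subset B_\rho(u_*),\qquad \|(\dot z,a)\|_{C^2(I)}\le M.$$
*Then there is a relaxed orbit $(z^+,a^+)$ of type $j+1$ and margin $\kappa-1/M$. It equals $(z,0)$ at distance more than $1/M$ from $\operatorname{supp}a$, and*
$$\|\dot z^+-\dot z\|_\infty\le C_0\|a\|_\infty+\frac1M,\qquad \|a^+\|_\infty\le\frac1M,\qquad \|(\dot z^+,a^+)\|_{C^2(I)}\le M^L.$$

*Proof of Theorem 2.* Take $(z_0,a_0)$ from Lemma 4 with $(1+C_0)\varepsilon\le\rho/2$, and call its margin $2\kappa$. Choose $I'$ with $\operatorname{supp}a_0$ in its interior. Set $M_k=M_0^{L^k}$. Take $M_0$ so large that Lemma 5 applies to $(z_0,a_0)$ with $M=M_0$ and
$$\sum_{k\ge0}\frac1{M_k}<\min\Big\{\kappa,\ \frac{\rho}{2(1+C_0)},\ \operatorname{dist}(\operatorname{supp}a_0,\partial I')\Big\}.$$
Apply Lemma 5 repeatedly with $M=M_k$. The displayed bound keeps the supports in $I'$, the velocities on $I$ in $B_\rho(u_*)$, and the margins above $\kappa$. We obtain relaxed orbits $(z_k,a_k)$ for all $k$, with $a_k\to0$ uniformly.

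For $k\ge1$, the function $\dot z_{k+1}-\dot z_k$ is bounded by $(1+C_0)/M_{k-1}$ and has Lipschitz constant at most $2M_{k-1}^{L^2}$. Let $\gamma=1/(2+2L^2)$. By interpolation, its $C^\gamma$ norm is at most $CM_{k-1}^{-1/2}$, which is summable. Thus $z_k\to z$ in $C^1(\mathbb T)$, and $f=-\psi(\dot z)$ is $\gamma$-Hölder on $\mathbb T$. Passing to the limit in (6) gives (5).

Since $|z(t)-z(s)|^2+|f(t)-f(s)|^{2/\gamma}\le C|t-s|^2$, Lemma 2 applies to $\Gamma=\{(z(t),f(t))\}$ with exponent $2/\gamma$. It gives $g\in\mathcal G_{\mu'}^{\nu_0}$ for some $\mu'>0$, where $\nu_0=\gamma/(2-\gamma)$. The curve $w=(z,z)$ satisfies
$$\dot w=-\phi((f,f))=-\phi(F(w)),$$
and it is nonconstant by (5).

Replacing $g$ by $\beta g(\cdot/\beta)$ and $w(t)$ by $\beta w(t/\beta)$, with $\beta=\mu'/\mu$, makes the modulus $\mu$. For larger $n,m$, add terms $\frac\mu2x_i^2$ and $-\frac\mu2y_i^2$ in the extra variables, and keep those variables at zero. ∎

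**Remark 2.** For the GenFlow function (1), let $\nu_*$ be the infimum of the exponents $\nu$ for which (3) is fixed-time stable on $\mathcal G_\mu^\nu$ in all dimensions. Theorems 1 and 2 give $0<\nu_0\le\nu_*\le1/2$ for all $p,q$. Our $\nu_0$ is very small, and we do not determine $\nu_*$.

## IV. Consequences for Element-Wise Schemes

**Corollary 1 (Only Linear Schemes Always Converge).** *Let $\phi$ be admissible and $n,m\ge9$. Every solution of (3) converges to $w^*$ for every $g\in\mathcal G_\mu$ if and only if $\phi$ is linear. In particular, no admissible $\phi$ makes (3) finite-time convergent on all of $\mathcal G_\mu$.*

*Proof.* Theorem 2 covers nonlinear $\phi$. For linear $\phi$, inequality (4) gives exponential convergence. The convergence is not in finite time for $g=\frac\mu2(|x|^2-|y|^2)$. ∎

**Corollary 2 (No Uniform Robustness).** *Let $w(t)$ be the cycle of Theorem 2. For every $\varepsilon>0$ there are $g_\varepsilon\in\mathcal G_\mu\cap C^\infty$ and a continuous error $d(t)$ with $|d|\le\varepsilon$ such that this same cycle solves $\dot w=-\phi(F_\varepsilon(w)+d(t))$. In contrast, for any $g\in\mathcal G_\mu$ and any such error, every solution of (2) with $F+d$ in place of $F$ satisfies $\limsup_{t\to\infty}|w-w^*|\le\varepsilon/\mu$.*

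*Proof.* Mollification preserves $\mathcal G_\mu$ and approximates $F$ locally uniformly. Let $g_\varepsilon$ be a sufficiently fine mollification of $g$, and put $d=(F-F_\varepsilon)\circ w$. For the coupled flow, (4) gives
$$\frac{d}{dt}|w-w^*|\le-\frac{\phi(|F+d|)}{|F+d|}\big(\mu|w-w^*|-\varepsilon\big)$$
when $\mu|w-w^*|>\varepsilon$. On compact subsets of this region, the right-hand side is bounded above by a negative constant. ∎

**Remark 3.** When $\tau_\phi<\infty$, the cycle is not the only solution through its initial point. Solutions for $g_\varepsilon$ from that point have uniformly bounded speed, since $W$ decreases. By the Arzelà–Ascoli theorem and Theorem 1, a subsequence converges to a solution for $g$ that reaches $w^*$ by time $N\tau_\phi/\mu$. Thus (3) also loses forward uniqueness in this example.

## V. Conclusion and Future Work

The coupling in the minimax flow of [1] can be removed when the gradient is Hölder continuous with exponent above $1/2$. It cannot be removed for all problems with Hölder continuous gradient, whichever admissible normalization is used. The value of $\nu_*$, its possible dependence on $p$, and the smallest dimension admitting a cycle remain open.

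## Appendix A: Proof of Lemma 2

Put $\mu=c/2$ and replace each $(z,f)\in\Gamma$ by $\zeta=(z,f-\mu z)$, keeping the names $\Gamma$ and $f$. Since $\Gamma$ is bounded, there is $c_1>0$ with
$$\langle z-z',f-f'\rangle\ge c_1|\zeta-\zeta'|^k. \tag{7}$$
It suffices to find a convex-concave $g_0$ for the new data and then add $\frac\mu2(|x|^2-|y|^2)$. In this appendix, $\Delta$ is the difference between two points of a graph.

For $\xi=(x,v)$, define the following strengthened Fitzpatrick function:
$$h_1(\xi)=\max_{\zeta=(z,f)\in\Gamma}\big\{\langle x,f\rangle+\langle z,v\rangle-\langle z,f\rangle+c_1|\xi-\zeta|^k\big\}.$$
By (7), the maximum at $\xi=\zeta'\in\Gamma$ is attained by $\zeta=\zeta'$. Hence $(f,z)\in\partial h_1(z,f)$ on $\Gamma$.

Each function in the maximum has midpoint convexity gap at least $c_12^{-k}|\Delta\xi|^k$, by Clarkson's inequality. The same is then true of $h_1$. Consequently $\langle\Delta\xi,\Delta\eta\rangle\ge c_2|\Delta\xi|^k$ on the graph $\{(\xi,\eta):\eta\in\partial h_1(\xi)\}$.

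Let $h_2(x,v)=h_1^*(v,x)$, where $h_1^*$ is the convex conjugate. Since $\partial h_1^*=(\partial h_1)^{-1}$, we have $(f,z)\in\partial h_2(z,f)$ on $\Gamma$. Also, $\langle\Delta\xi,\Delta\eta\rangle\ge c_2|\Delta\eta|^k$ on the graph of $\partial h_2$.

Let $h$ be given by Lemma 1. For $s\in\mathbb R^{2d}$, put $\xi_i=\operatorname{prox}_{h_i}(s)$ and $\eta_i=s-\xi_i$. The graph of $\partial h$ consists of the midpoints $(\xi,\eta)$ of $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$. In particular, $(f,z)\in\partial h(z,f)$ on $\Gamma$. Expanding gives
$$\langle\Delta\xi,\Delta\eta\rangle=\tfrac12\langle\Delta\xi_1,\Delta\eta_1\rangle+\tfrac12\langle\Delta\xi_2,\Delta\eta_2\rangle+\tfrac14|\Delta\xi_2-\Delta\xi_1|^2.$$
The vectors $\Delta\xi_1$, $\Delta\eta_2$ and $\Delta\xi_2-\Delta\xi_1$ sum to $\Delta s$, so one of them has norm at least $|\Delta s|/3$. Therefore
$$\langle\Delta\xi,\Delta\eta\rangle\ge c_3\min\{|\Delta s|^2,|\Delta s|^k\},\qquad |\Delta s|^2\ge|\Delta\xi|^2+|\Delta\eta|^2. \tag{8}$$

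By (8), $\partial h$ is single-valued and uniformly continuous on its domain. Its graph is closed, so this domain is closed and equals the closure of $\operatorname{dom}h$. At a boundary point $\partial h$ would contain a ray, so the domain is $\mathbb R^{2d}$. Thus $h\in C^1$. By (8), $h$ is also strictly convex and grows at least quadratically.

Define
$$g_0(x,y)=\min_v\{h(x,v)-\langle v,y\rangle\}.$$
This function is convex in $x$ and concave in $y$. The minimizer is unique, locally bounded in $(x,y)$, and characterized by $y=\nabla_vh(x,v)$. By Danskin's theorem, $g_0\in C^1$ and $F_0(x,y)=(\nabla_xh(x,v),v)$. Hence $F_0(z,z)=(f,f)$ on $\Gamma$.

Finally, for $\xi=(x,v)$ and $\eta=\nabla h(\xi)$, we have $\langle\Delta w,\Delta F_0\rangle=\langle\Delta\xi,\Delta\eta\rangle$ and $|\Delta F_0|\le|\Delta s|$. So (8) yields $|\Delta F_0|\le C(|\Delta w|+|\Delta w|^{1/(k-1)})$. ∎

## Appendix B: Proof of Lemma 3

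All objects below depend smoothly on $u$ near $u_*$. At the end we choose $\rho$ small, and then $a_{\max}$ small.

*Construction.* Let $V$ be the matrix with the linearly independent columns $v_1,\dots,v_4$. The map
$$\alpha\mapsto V^\top(\psi(u+V\alpha)-\psi(u))$$
has a symmetric positive definite Jacobian. Write its values as $(\xi,\eta)\in\mathbb R^2\times\mathbb R^2$. Its local inverse is then $\alpha=\nabla H(\xi,\eta)$, where $H$ is smooth, $D^2H\succ0$ and $\nabla H(0)=0$.

For small $\eta$, let $\xi^*(\eta)$ minimize $H(\cdot,\eta)$. Substitute $\xi=\xi^*+a\zeta$ in the planar system $\dot\xi=J\nabla_\xi H$. The system for $\zeta$ has Hamiltonian
$$a^{-2}\big(H(\xi^*+a\zeta,\eta)-H(\xi^*,\eta)\big),$$
which extends smoothly to $a=0$ as a positive definite quadratic form. Its orbit through $(1,0)$ is therefore closed for small $a$, with a smoothly varying period. Rescaling time gives a smooth $2\pi$-periodic family with
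$$\partial_\theta\xi=\omega J\nabla_\xi H(\xi,\eta),\qquad\omega=\omega(u,\eta,a)>0. \tag{9}$$
At $a=0$, the curve $\zeta(\theta)$ is an invertible linear image of $e(\theta)$.

By (9), $\nabla_\xi H$ has mean zero. At $a=0$, the mean of $\nabla_\eta H$ is $\nabla_\eta H(\xi^*(\eta),\eta)$. This vanishes at $\eta=0$, and its Jacobian in $\eta$ is a positive definite Schur complement of $D^2H$. The $a$-derivative of the mean vanishes at $a=0$, since $\bar\zeta=0$ there. The implicit function theorem gives a smooth $\eta(u,a)=O(a^2)$ for which $\alpha=\nabla H$ has mean zero.

Let $X(\theta)\in\mathbb R^4$ be the mean-zero primitive of $\alpha$, and set $Z_j=VX$. Then $Z_j$ vanishes at $a=0$, and
$$V^\top(P_j-\psi(u))=(\xi,\eta). \tag{10}$$

*Proof of (i).* Since $\psi$ acts entrywise, $\Delta P_j$ is supported on $S_j$. By (10), it is orthogonal to $v_3$ and $v_4$. By (9), $\Delta\xi=\omega J\Delta(X_1,X_2)$. Hence
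$$\langle\Delta Z_j,\Delta P_j\rangle=\langle\Delta(X_1,X_2),\Delta\xi\rangle=0.$$

*First-order terms.* At $a=0$ we have $\partial_a(\xi,\eta)=(\zeta,0)$. Thus $\partial_aZ_j=\Lambda e(\theta)$ for a $9\times2$ matrix $\Lambda$ with columns in $\mathcal V_j(u)$. With $D=\operatorname{diag}\psi'(u)$, it follows that $\partial_aP_j=D\Lambda Je$. Differentiating (10) gives $V^\top D\Lambda Je=(\zeta,0)$. Neither entry of $\zeta$ vanishes identically, so
$$\pi_j\Lambda\ne0,\qquad\pi_{j+1}\Lambda\ne0,\qquad\Lambda^\top Dv_3=0. \tag{11}$$
The $a^2$ term in (i) gives $x^\top\Lambda^\top D\Lambda Jx=0$ for all $x\in\mathbb R^2$. Hence $\Lambda^\top D\Lambda=d\,\mathrm{Id}$ with $d>0$.

*Proof of (ii).* Write $\partial_\theta Z_j=ab$, where $b$ is smooth and has mean zero. Taylor's formula gives
$$r_j=\overline{\,b^2\int_0^1(1-\sigma)\,\psi''(u+\sigma ab)\,d\sigma\,}.$$
At $a=0$ we have $b=\Lambda Je$. All assertions now follow from (11) and the constant sign of $\psi''$.

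*Proof of (iii).* Put $\varrho=\Lambda^\top r_{j+1}(u,0)\in\mathbb R^2$. The sets $S_j$ and $S_{j+1}$ meet only in pair $j+1$. On that pair, the columns of $\Lambda$ are multiples of $\pi_{j+1}u$, not both zero. Also, $\langle\pi_{j+1}u,r_{j+1}(u,0)\rangle\ne0$ by (ii), because $u$ has positive entries. Therefore $\varrho\ne0$. Set
$$A_j=\sqrt{2|\varrho|-\langle\varrho,e\rangle},\qquad Y_j=-\frac{\langle\varrho,Je\rangle}{2d}\,\Lambda\varrho+\beta(\theta)v_3,$$
with $\beta$ still to be chosen.

We have $\langle u,Q_j\rangle=k_0(\theta)+k_1(\theta)\beta'(\theta)$, where $k_0$ does not involve $\beta$ and $k_1=\langle u,\psi'(\hat u)v_3\rangle>0$. Take $\beta(0)=0$ and $\beta'=(k_*-k_0)/k_1$, where $k_*$ is the constant that gives $\beta'$ mean zero. Then $\beta$ is smooth and periodic, and $\langle u,\Delta Q_j\rangle=0$.

Now consider $a^{-1}(\langle\Delta Z_j,\Delta Q_j\rangle+\langle\Delta Y_j,\Delta P_j\rangle)$, which extends smoothly to $a=0$. There the terms containing $\beta$ vanish by (11), and the value is
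$$\tfrac12\langle\varrho,\Delta e\rangle^2-\langle\varrho,\Delta e\rangle^2-\tfrac12\langle\varrho,J\Delta e\rangle^2=-\tfrac12|\varrho|^2|\Delta e|^2.$$
The $\theta$-derivatives of $Z_j/a$, $(P_j-\psi(u))/a$, $Y_j$ and $Q_j$ differ from their values at $a=0$ by at most $C|a|$. So the expression changes by at most $C|a||\Delta e|^2$. This proves (iii) for small $a_{\max}$. ∎

## Appendix C: Proof of Lemma 4

On $\mathbb R^2$, let $H(\xi)=5\Phi(\xi_1/5)+4\Phi(\xi_2/4)$. Let $\mathcal C=\{H=H_*\}$ be the level curve through $\xi_*=(5s_*,4s_*)$. Choose a thin closed sector $\Sigma$ about the ray through $\xi_*$. Let $\chi\ge0$ be a nonzero smooth function of the polar angle, supported in the interior of the angular range of $\Sigma$. For small $\sigma,\beta\ge0$, consider
$$\dot\xi=\Omega\,\nabla H(\xi_1-\varsigma\beta^2\chi^2,\ \xi_2),\qquad\Omega=-\varsigma J-\sigma\,\mathrm{Id}. \tag{12}$$
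This field is continuous near $\mathcal C$ and smooth near $\xi_*$. Since $\langle\xi,\nabla H(\xi)\rangle>0$, the function $H$ increases along rays, and the angular velocity is bounded away from zero near $\mathcal C$.

Where $\beta\chi=0$, we have $\dot H=-\sigma|\nabla H|^2$. If $\sigma=0$, then
$$\dot H=\varsigma\,\phi(\xi_2/4)\big[\phi(\xi_1/5)-\phi((\xi_1-\varsigma\beta^2\chi^2)/5)\big],$$
which is positive where $\beta\chi>0$.

Let $\xi_{\rm in}$ and $\xi_{\rm out}$ be the points where motion along $\mathcal C$ enters and leaves $\Sigma$. Fix a small $\beta_0>0$. For $(\sigma,\beta)=(0,\beta_0)$, the solution from $\xi_{\rm in}$ leaves $\Sigma$ with $H>H_*$.

Now take $\sigma>0$ sufficiently small, and follow any solution from $\xi_{\rm out}$ until it enters $\Sigma$. It enters close to $\xi_{\rm in}$, with $H<H_*$. Its continuation leaves $\Sigma$ with $H<H_*$ if $\beta=0$, and with $H>H_*$ if $\beta=\beta_0$. For some intermediate $\beta$, it therefore leaves at $\xi_{\rm out}$. This gives a periodic solution $\xi:\mathbb T\to\mathbb R^2$ that makes one turn and is a $C^1$ embedding. Let $I$ be the arc spent in $\Sigma$.

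Let $\iota_1$ and $\iota_2$ be the indicator vectors of $S_0$ and its complement, which have five and four elements. Put
$$X=\Omega^{-1}\xi,\qquad z=X_1\iota_1+X_2\iota_2.$$
By (12), $5\psi(\dot X_1)=\xi_1-\varsigma\beta^2\chi^2$ and $4\psi(\dot X_2)=\xi_2$. In particular, $\psi(\dot z)$ is Lipschitz.

Set $a=0$ off $I$, and define $a\ge0$ on $I$ by
$$a\sqrt{\varsigma\langle\iota_1,r_0(\dot z,a)\rangle}=\beta\chi.$$
By Lemma 3(ii) and the implicit function theorem, $a$ is smooth. On $I$, the space $\mathcal N_0(\dot z)$ is orthogonal to $\iota_1$ and $\iota_2$. Hence $\langle\iota_i,\mathcal P(t,\theta)\rangle=\xi_i(t)$ for all $t,\theta$ and $i=1,2$. The left side of (6) is therefore
$$\langle X(t)-X(s),\Omega(X(t)-X(s))\rangle=-\sigma|X(t)-X(s)|^2.$$
Since $X$ is a $C^1$ embedding, the margin is positive. Taking $\Sigma$ thin and $\beta_0$ small makes $I$ shorter than half of $\mathbb T$ and gives the bounds by $\varepsilon$. ∎

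## Appendix D: Proof of Lemma 5

Put $K=M^{13}$ and $\lambda=M^\ell$, where the absolute constant $\ell$ is fixed at the end. Constants $C,c>0$ depend only on the fixed data. In this appendix, $O(X)$ denotes a quantity bounded by $CM^kX$, where $k$ is absolute and independent of $\ell$.

Identify $I$ with an interval. Fix a closed arc $I''$ in the interior of $I$ that contains $I'$ in its interior. For functions on $I''$, put
$$\|f\|_*=\|f\|_\infty+\lambda^{-1}\|\dot f\|_\infty,$$
and write $f=O_*(X)$ if $\|f\|_*=O(X)$. This norm is submultiplicative. Fixed smooth functions of $O_*(1)$ arguments ranging in a fixed compact set are $O_*(1)$. Taylor's formula with integral remainder can therefore be used in this norm.

**Step 1: Construction.** Let $(u,b)$ be the convolution of $(\dot z,a)$ with a standard even, nonnegative mollifier of radius $1/\lambda$. On $I''$,
$$\|(u,b)\|_{C^2}\le M,\qquad\|(u,b)\|_{C^3}\le CM\lambda,\qquad(u,b)-(\dot z,a)=O_*(\lambda^{-2}). \tag{13}$$
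The support of $b$ contains that of $a$ and lies within $1/\lambda$ of it. Since $b\ge0$ has compact support and $|\ddot b|\le M$, we also have $\dot b^2\le2Mb$.

Define the following functions of $(t,\theta)$, evaluating the maps of Lemma 3 at $(u(t),b(t),\theta)$:
$$Z=Z_j,\quad P=P_j,\quad Y=Kb^2Y_j,\quad Q=Kb^2Q_j,\quad \hat u=u+\partial_\theta Z,\quad R=\psi'(\hat u)\,\partial_tZ.$$
When they are regarded as functions of $t$ alone, we take $\theta=\lambda t$. Set
$$z^+=z+\lambda^{-1}Z+\lambda^{-2}Y,\qquad a^+=\sqrt{K/\lambda}\;b\,A_j(u,\lambda t),$$
and let $(z^+,a^+)=(z,0)$ off $\operatorname{supp}b$. By (13),
$$|\dot z^+-\dot z|\le C_0\|a\|_\infty+O(\lambda^{-1}),\qquad a^+=O_*(\lambda^{-1/2}),\qquad\|(\dot z^+,a^+)\|_{C^2(I)}=O(\lambda^2), \tag{14}$$
and
$$\dot z^+=\hat u+\lambda^{-1}(\partial_tZ+\partial_\theta Y)+O_*(\lambda^{-2}). \tag{15}$$
For large $\ell$ and $M$, this gives $\dot z^+(I)\subset B_{2\rho}(u_*)$ and $0\le a^+\le a_{\max}$.

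Let $\mathcal P^+$ be the function that Definition 3 associates with $(z^+,a^+)$ and type $j+1$. Its mean over the new phase is
$$\bar{\mathcal P}^+=\psi(\dot z^+)+(a^+)^2r_{j+1}(\dot z^+,a^+).$$
By (14), (15) and Taylor's formula,
$$\bar{\mathcal P}^+=P+\lambda^{-1}(R+Q)+O_*(\lambda^{-3/2}). \tag{16}$$

**Step 2: The inequality for the mean.** Let $t\ne s$ lie in $I''$, and put $h=|t-s|$. Write
$$[f]=f(t,\lambda t)-f(s,\lambda s),\qquad\Delta f=f(t,\lambda t)-f(t,\lambda s),\qquad\delta=|e(\lambda t)-e(\lambda s)|.$$
Then $\delta\le\min\{2,\lambda h\}$. For $f=Z,P,Y,Q,R$, we have $[f]=\Delta f+O(h)$ and $\Delta f=O(\delta)$. By (16),
$$\begin{aligned}
\langle[z^+],[\bar{\mathcal P}^+]\rangle={}&\langle[z],[P]\rangle+\lambda^{-1}\langle[z],[Q]\rangle+\lambda^{-1}\big(\langle[Z],[P]\rangle+\langle[z^+],[R]\rangle\big)\\
&+\lambda^{-2}\big(\langle[Z],[Q]\rangle+\langle[Y],[P]\rangle\big)+O(\lambda^{-1/2}h^2).
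\end{aligned}$$
The remainder includes the term $\lambda^{-3}\langle[Y],[Q]\rangle$. We bound the four displayed terms in turn, writing $b=b(t)$.

First, (13) gives $P-\mathcal P(t,\lambda t)=O_*(\lambda^{-2})$. So (6) yields
$$\langle[z],[P]\rangle\le-\kappa h^2+O(\lambda^{-1}h^2).$$

Second, $[z]=(t-s)u(t)+O(h^2+\lambda^{-2}h)$, while $\langle u(t),\Delta Q\rangle=0$ by Lemma 3(iii). Hence
$$\langle[z],[Q]\rangle=O(h^2).$$

Third, since $Z_j$ vanishes identically at $a=0$,
$$|\Delta Z|+|\Delta P|\le Cb\,\delta,\qquad|\Delta R|\le C(Mb+|\dot b|)\,\delta\le CM\sqrt b\,\delta.$$
Also, $|\partial_tZ|+|\partial_tP|\le CM$ and $|[z^+]|\le Ch$. Using $\langle\Delta Z,\Delta P\rangle=0$, we obtain
$$\langle[Z],[P]\rangle+\langle[z^+],[R]\rangle\le CM\sqrt b\,\delta h+O(h^2).$$

Fourth, Lemma 3(iii) gives
$$\langle[Z],[Q]\rangle+\langle[Y],[P]\rangle\le-cKb^3\delta^2+O(\lambda h^2).$$

Put $\eta=\sqrt b\,\delta/(\lambda h)$. Since $\delta\le\lambda h$, we have $b^3\delta^2/(\lambda h)^2\ge\eta^6$. The four bounds combine to give
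$$\frac{\langle[z^+],[\bar{\mathcal P}^+]\rangle}{h^2}\le-\kappa+CM\eta-cM^{13}\eta^6+O(\lambda^{-1/2})\le-\kappa+CM^{-7/5}+O(\lambda^{-1/2}), \tag{17}$$
where the last step maximizes over $\eta\ge0$.

**Step 3: The new oscillation.** For any phase $\theta$, let $\mathbf n=\mathcal P^+(t,\theta)-\bar{\mathcal P}^+(t)$. By Lemma 3(i) and (14), $\mathbf n\in\mathcal N_{j+1}(\dot z^+(t))$ and $|\mathbf n|=O(\lambda^{-1/2})$. Thus $\mathbf n=\pi_{j+1}\mathbf n+\Pi_{j+2}\mathbf n$, and both summands are orthogonal to $\dot z^+(t)$.

Group $j+2$ was not modified, so $\Pi_{j+2}\dot z^+=\Pi_{j+2}\dot z$ has Lipschitz constant at most $M$.

On pair $j+1$, every vector of $\mathcal V_j(u)$ is parallel to $\pi_{j+1}u$. Hence $\pi_{j+1}\hat u=\omega\,\pi_{j+1}u$ for a scalar function $\omega=O_*(1)$ with values in $[1/2,2]$. By (15),
$$\omega^{-1}\pi_{j+1}\dot z^+=\pi_{j+1}u+O_*(\lambda^{-1}),$$
and this function has Lipschitz constant $O(1)$.

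These two facts give $\langle\dot z^+(\sigma),\mathbf n\rangle=O(|\sigma-t|\,|\mathbf n|)$ for $\sigma\in I''$. Integrating from $s$ to $t$,
$$\langle z^+(t)-z^+(s),\mathbf n\rangle=O(\lambda^{-1/2}h^2).$$
The same holds with $t$ and $s$ exchanged. So the final bound in (17) remains true with $\mathcal P^+(t,\theta)-\mathcal P^+(s,\theta')$ in place of $[\bar{\mathcal P}^+]$, for all $\theta,\theta'$.

**Step 4: The remaining pairs.** Suppose $s\notin I''$. If $t\notin\operatorname{supp}b$, the left side of (6) is unchanged. Otherwise $|t-s|\ge c$, and
$$z^+(t)-z(t)=O(\lambda^{-1}),\qquad\mathcal P^+(t,\theta)-\mathcal P(t,\lambda t)=O(\lambda^{-1/2}).$$
The new left side is then at most $(-\kappa+O(\lambda^{-1/2}))|t-s|^2$.

Finally, choose the absolute constant $\ell$ so that every $O(\lambda^{-1/2})$ above is at most $CM^{-2}$. For large $M$, the margin drops by at most $CM^{-7/5}+CM^{-2}\le1/M$. The three bounds of the lemma follow from (14), with an absolute exponent $L$. ∎
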